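# The Price of Never Going Dense: Exact Minimax Error of Grow-and-Prune Training on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled grow-and-prune (GaP) trains a sparse model while keeping only one of $\kappa$ partitions dense at a time. Its convergence guarantee contains an error term that need not vanish. We determine how far any method using such masks can reduce the error, for smooth, strongly convex losses with condition number $\rho$ whose minimizer has density at most $p$ in every layer. As the layers become wide, the optimal worst-case relative squared distance to the minimizer is exactly
$$\Big(1-\max\Big\{\omega^2,\ \frac{p\omega}{1-p+\omega}\Big\}\Big)_+,\qquad \omega=\frac{4\kappa\rho}{(\kappa-1)(\rho-1)^2}.$$
Linearly many masked gradient queries approach this value. Beating it takes exponentially many, under any schedule and on any number of machines. The formula follows from a duality theorem for general layer-wise mask budgets. In this setting, a dense partition is the worst way to divide the extra weights among equal partitions. With four partitions at 90% sparsity, the error vanishes only up to $\rho\approx7.19$. Spreading the same weights evenly raises this limit to $45.6$.

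## 1 Introduction

Pruning makes large models cheaper to deploy, but finding a good mask is costly. **Prune-from-dense** methods train the whole model first. **Sparse mask exploration** methods, such as SET (Mocanu et al., 2018) and RigL (Evci et al., 2020), evaluate only sparse models. The **scheduled grow-and-prune** methods of Ma et al. (2022) lie between the two. They make one partition dense at a time, either in cyclic order (*C*-GaP) or on separate machines (*P*-GaP), so that every weight is explored in every round.

Proposition 1 of Ma et al. bounds the average squared gradient norm of *C*-GaP after $Q$ rounds by an $O(1/\sqrt Q)$ term plus the pruning error of the iterates. They leave the analysis of *P*-GaP open and choose the partitions heuristically.

The natural improvement would replace the pruning error of the iterates by that of the solution. To test whether this is possible, take a smooth, strongly convex loss whose minimizer is already sparse. Dense gradient descent solves this problem at every condition number, so any remaining error is the cost of never evaluating a dense model. We compute this cost exactly.

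Our contributions concern this class of losses, with uniform target sparsity and wide layers.

- We characterize the best achievable error for any finite family of layer-wise budgets at or above the target density, at all but countably many condition numbers.
- For GaP budgets we obtain a closed form at every condition number. Its lower bound covers *C*-GaP, *P*-GaP and all adaptive schedules. The choice of partitions matters only through a fractional covering number.
- We find the critical condition number for every division of the extra weights among equal partitions. The division used by GaP is the worst, and the even division is the best.
- Away from the critical condition number, a randomized GaP method approaches the optimal error at a linear rate without storing a dense model.

## 2 Methodology

### 2.1 Mask budgets

The model has $\ell$ layers. Layer $l$ has $n_l=\nu_l n$ weights, where the positive integers $\nu_l$ are fixed and the width $n$ grows. Let $d=\sum_l n_l$. Fix a rational density $p\in(0,1)$. Let $\Sigma\subset\mathbb R^d$ consist of the models with at most $pn_l$ nonzero weights in each layer $l$.

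A *budget family* $\mathcal A$ is a finite nonempty set of rational profiles $q\in[p,1]^\ell$. A mask is *admissible* if, for some $q\in\mathcal A$, it keeps at most $q_ln_l$ weights in each layer. Let $\mathcal Q\supseteq\Sigma$ consist of the models supported on admissible masks. We consider only widths at which all $pn_l$ and $q_ln_l$ are integers.

For GaP, $\mathcal A$ has $\kappa$ profiles. Each equals $1$ on one partition and $p$ elsewhere.

### 2.2 Training methods and their error

A *loss* is a $\mu$-strongly convex function $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and minimizer $\Theta^*\in\Sigma\setminus\{0\}$. The constants $\mu<L$ are known. Put
$$\rho=\frac L\mu,\qquad \lambda_0=\frac{4\rho}{(\rho-1)^2}.$$

A *query* names an admissible mask and a model $x$ supported on it. It returns $F(x)$ and the entries of $\nabla F(x)$ on the mask. A *strong query* also returns the rest of $\nabla F(x)$ and the exact minimizer of $F$ on the mask.

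A *method* makes queries adaptively, may use randomness, and outputs $\hat\Theta\in\Sigma$. Its *error* is
$$\mathbb E\|\hat\Theta-\Theta^*\|^2/\|\Theta^*\|^2 .$$
The all-zero model has error $1$.

We say that the *floor* equals $e$ if, for every $\eta>0$ and all large $n$, both of the following hold:

1. Some method with $O(n)$ queries has error at most $e+\eta$ on every loss.
2. Every method with at most $\exp(cn)$ strong queries has error at least $e-\eta$ on some loss.

Here and below, $c>0$ and the implied constants may depend on all fixed parameters, but not on $n$ or on the loss. The second condition puts no limit on storage or computation.

### 2.3 Randomized GaP

Suppose a model leaves one slot of its budget unused in each non-dense layer. Moving these slots through the pruned weights reveals the whole gradient in at most $d$ queries. Algorithm 1 uses this observation. Its profile distribution and pruning rules are specified in Appendix D.

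> **Algorithm 1: Randomized GaP.**
>
> 1. Set $y_0=0$.
> 2. For $t=0,\dots,Q-1$:
>    - Draw a profile from $\mathcal A$, independently of the past.
>    - Prune $y_t$ layer by layer to fit this profile, leaving a spare slot in each non-dense layer. Call the result $x_t$.
>    - Set $y_{t+1}=x_t-\frac{2}{L+\mu}\nabla F(x_t)$.
> 3. Prune $y_Q$ into $\Sigma$ and output it.

Each $y_t$ can be formed and pruned one layer at a time. The method therefore stores two admissible models and the workspace for one layer.

## 3 Main Results

We state the general characterization first and then evaluate it. The proofs are in Appendices A–D.

### 3.1 General budgets

A *prior* is a finitely supported random vector $u\in\Sigma$, at any width, that is not identically zero. Write
$$z=\mathbb Eu,\quad S=\mathbb E\|u\|^2,\quad V=S-\|z\|^2,\quad T=\operatorname{dist}^2(z,\Sigma),\quad A=\operatorname{dist}^2(z,\mathcal Q).$$
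The best sparse guess for $u$ has mean squared error $V+T$. For $\lambda>0$, define
$$\Gamma(\lambda)=\sup\Big\{\frac{V+T}{S}\ :\ \text{priors with } A\ge\lambda V\Big\}.$$
This function is nonincreasing and takes values in $[0,1]$.

**Theorem 1 (Duality).** *Fix a budget family, $\rho>1$ and $\eta>0$.*

*(a) If $\lambda>\lambda_0$, then for large $n$ every method with at most $\exp(cn)$ strong queries has error at least $\Gamma(\lambda)-\eta$ on some loss.*

*(b) If $0<\lambda<\lambda_0$, then for large $n$ some method with $O(n)$ queries has error at most $\Gamma(\lambda)+\eta$ on every loss.*

*Hence the floor equals $\Gamma(\lambda_0)$ whenever $\Gamma$ is continuous at $\lambda_0$.*

### 3.2 Dense partitions

Suppose that $\mathcal A\subseteq\{p,1\}^\ell$, so that each profile makes some set of layers dense. Define the fractional covering number $\kappa\in[1,\infty]$ by
$$\frac1\kappa=\max_{\text{distributions on }\mathcal A}\ \min_l\ \Pr(q_l=1).$$
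If the dense sets partition the layers, then $\kappa$ is the number of partitions.

**Theorem 2 (Floor of GaP).** *Let $\mathcal A\subseteq\{p,1\}^\ell$ have $\kappa>1$. Put $\alpha=1-1/\kappa$ and $\omega=\lambda_0/\alpha$. For every $\rho>1$, the floor equals*
$$
\begin{cases}
0,&\omega\ge1,\\[2pt]
1-\omega^2,&p\le\omega\le1,\\[2pt]
1-\dfrac{p\omega}{1-p+\omega},&\omega\le p.
\end{cases}\tag{1}
$$
*It vanishes exactly when $\rho\le\rho_\kappa$, where*
$$\rho_\kappa=\frac{(\sqrt\kappa+\sqrt{2\kappa-1})^2}{\kappa-1},\qquad \rho_\infty=3+2\sqrt2 .$$

**Remark 1.** For $\rho>\rho_\kappa$, the pruning error in Proposition 1 of Ma et al. cannot be replaced by that of the minimizer, which is zero here. On the losses built in Appendix A, with probability $1-o(1)$, every evaluated model satisfies $\|\nabla F(x)\|^2\ge cL^2\|\Theta^*\|^2$. The lower bound also covers *P*-GaP, which assembles a dense model but never evaluates the loss there.

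**Remark 2.** SET and RigL with uniform sparsity use the budget with $\kappa=\infty$, whose critical value is about $5.83$. A dense partition raises this value, but with two or more disjoint partitions it is at most $\rho_2\approx9.90$. Allowing any $\ell/\kappa$ layers to be dense gives the same floor as using $\kappa$ fixed partitions.

### 3.3 Other uses of the same memory

Group the layers into $\kappa\ge2$ partitions of equal size. Fix rational densities $q=(q_1,\dots,q_\kappa)\in[p,1]^\kappa$, not all equal to $1$. Let $\mathcal A_q$ contain every permutation of these densities among the partitions. Define
$$R(q)=\sup_{p\le\theta<1}\ \frac{\theta}{1-\theta}\cdot\frac1\kappa\sum_{i=1}^\kappa\Big(1-\frac{\theta q_i}{p}\Big)_+,\qquad \rho(q)=\frac{\big(1+\sqrt{1+R(q)}\big)^2}{R(q)} .$$

**Theorem 3 (Critical condition number of a profile).**

*(a) If $\rho<\rho(q)$, the floor of $\mathcal A_q$ is zero. If $\rho>\rho(q)$, then for large $n$ the worst-case error of every method with at most $\exp(cn)$ strong queries exceeds a positive constant.*

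*(b) Among profiles with the GaP mean density $p+(1-p)/\kappa$, the profile $(1,p,\dots,p)$ minimizes $\rho(q)$ and the constant profile maximizes it. For each such profile, every $\rho>1$ and every $\eta>0$, $O(n)$ queries achieve error at most the GaP floor plus $\eta$ for large $n$.*

*(c) For the constant profile with density $\bar q\in(p,1/(2-p)]$, we have $R=(1-\sigma)/(1+\sigma)$, where $\sigma=\sqrt{1-p/\bar q}$.*

Table 1 evaluates these formulas at partition counts and sparsities used by Ma et al.

**Table 1.** Critical condition numbers. Each even profile has as many active weights as GaP at the same target sparsity.

| Partitions $\kappa$ | GaP, either sparsity | Even, 80% sparsity | Even, 90% sparsity |
|---|---|---|---|
| 3 | 7.87 | 30.7 | 57.7 |
| 4 | 7.19 | 25.3 | 45.6 |
| 6 | 6.65 | 19.7 | 33.5 |

For example, take $\kappa=4$, $p=0.1$ and $\rho=40$. The GaP floor is about $0.98$, while the even profile has floor zero.

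**Remark 3.** For $p\le2/3$, setting $\sigma=1/(2\kappa-1)$ in (c) shows that the constant density
$$\bar q=p\Big(1+\frac1{4\kappa(\kappa-1)}\Big)$$
has the same critical condition number as GaP. With $\kappa=4$ and $p=0.1$, the dense partition adds 225% to the number of active weights. An even addition of 2.1% reaches the same critical value.

### 3.4 Reaching the floor without dense storage

The method behind Theorem 1(b) stores a dense auxiliary vector. In the following cases this is unnecessary.

**Theorem 4 (Randomized GaP convergence).** *Consider Theorem 2 with $\omega\ne1$, or Theorem 3 with $\rho<\rho(q)$. For large $n$, Algorithm 1 has error at most the floor plus $O(\tau^Q+1/n)$, where $\tau<1$ does not depend on $n$. In the case $\omega\le p$ of Theorem 2, this holds with uniformly random pruning.*

**Remark 4.** In the last regime of (1), masks chosen without looking at the weights are therefore minimax optimal. The floor there is at least $1-p^2$.

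## 4 Related Works

**Guarantees for sparse training.** Lin et al. (2020) and Ma et al. (2022) prove convergence up to the pruning error along the trajectory. Peste et al. (2021) analyze alternating dense and sparse phases, and Nittala et al. (2026) replace the later dense phases with partial expansions. These works study particular algorithms. Our lower bounds apply to all algorithms that share a mask budget.

**Sparsity and conditioning.** Hard thresholding matches the best $s$-sparse model using $O(\rho^2s)$ weights (Jain et al., 2014), and $O(\rho s)$ weights suffice with adaptive regularization (Axiotis & Sviridenko, 2022). Lin et al. (2026) study the corresponding barrier for polynomial-time least squares. The closest sharp results are those of Shen & Li (2018) and Liu & Barber (2020). The former give the exact expansion factor of hard thresholding, which in our setting yields recovery without extra weights for $\rho<2+\sqrt5$. The latter find the optimal thresholding operator for restricted optimality. These works allow restricted conditioning or a dense minimizer, and their sharpness statements concern thresholding iterations. We know of no published exact minimax error for partitioned mask budgets.

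**Techniques.** Lemma 1 applies smooth convex interpolation (Taylor et al., 2017; Azagra et al., 2018). Hiding a random target from many queries goes back at least to Nemirovski (1994). Theorem 1(b) uses online gradient descent (Zinkevich, 2003). Matching an online learner with a lower bound built around one reference model is in the spirit of Foster et al. (2021). Averages of sparse vectors underlie the $k$-support norm (Argyriou et al., 2012) and the sharp restricted isometry bound $1/\sqrt2$ of Cai & Zhang (2014). That constant equals $(\rho_\infty-1)/(\rho_\infty+1)$.

## 5 Limitations

The results are worst-case and asymptotic in the width. They do not predict the accuracy of GaP on a particular network. The lower bounds extend to any larger class of losses, but the matching upper bounds need strong convexity, a sparse minimizer and exact gradients. The hard losses are not quadratic. We do not treat global, non-uniform pruning. Our upper bounds count queries, and their methods change masks far more often than GaP does in practice.

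## 6 Conclusions

For smooth, strongly convex losses with a sparse minimizer, we determined the best error available to any GaP schedule in wide models. Exploring every weight does not remove this error above an explicit condition number. That number is set by how closely a single admissible model can approach an average of sparse models. It is largest when the extra weights are spread evenly.

## Appendix A. Proof of Theorem 1

### A.1 Notation and outline

In all proofs we scale $F$ so that $\mu=1-\varepsilon$ and $L=1+\varepsilon$, where $\varepsilon=(\rho-1)/(\rho+1)$. Then $1-\varepsilon^2=\varepsilon^2\lambda_0$. The standard contraction bound for a gradient step (Nesterov, 2004, Theorem 2.1.15) reads
$$\|x-\nabla F(x)-\Theta^*\|\le\varepsilon\|x-\Theta^*\|.\tag{2}$$

For a vector $v$, let $\operatorname{tail}_m(v)$ be the sum of its squared entries outside the $m$ largest in magnitude. We use two elementary facts:
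$$\operatorname{tail}_{m-1}(v)\le\operatorname{tail}_m(v)+\|v\|^2/m,\qquad T\le\mathbb E\|z-u\|^2=V.\tag{3}$$

The proof has three steps.

- We move the minimizer of a quadratic while leaving the function unchanged on a large open set (A.2).
- We show that, for a random minimizer, all queries fall in that set (A.3).
- Conversely, we show that one gradient rules out any prior with $A<\lambda V$ and non-negligible variance (A.4).

### A.2 Hiding a minimizer

**Lemma 1 (Hidden minimizer).** *For $w\in\mathbb R^d\setminus\{0\}$, let*
$$\Omega_w=\{a:\ \varepsilon^2(\|a\|^2-\lambda_0\|w\|^2)>4|\langle a,w\rangle|\}.$$
*There is a $\mu$-strongly convex function with $L$-Lipschitz gradient that is minimized at $w$ and equals $\frac12\|a\|^2$ on the open set $\Omega_w$.*

*Proof.* Note that $w\notin\Omega_w$. Prescribe values and gradients by
$$f_a=\tfrac\varepsilon2\|a\|^2,\quad g_a=\varepsilon a\quad(a\in\Omega_w),\qquad f_w=-\tfrac\mu2\|w\|^2,\quad g_w=-\mu w .$$
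For $a,b\in\Omega_w\cup\{w\}$, put
$$\Delta(a,b)=f_b-f_a-\langle g_a,b-a\rangle-\frac{\|g_a-g_b\|^2}{4\varepsilon}.$$
If $a,b\in\Omega_w$, then $\Delta(a,b)=\frac\varepsilon4\|a-b\|^2$. For $a\in\Omega_w$, write $M=\varepsilon^2\|a\|^2-(1-\varepsilon^2)\|w\|^2$. Expanding gives
$$\Delta(a,w)=\frac M{4\varepsilon}-\frac{1+\varepsilon}2\langle a,w\rangle,\qquad \Delta(w,a)=\frac M{4\varepsilon}+\frac{1-\varepsilon}2\langle a,w\rangle .$$
Since $M>4|\langle a,w\rangle|$, we have $\Delta\ge0$ for all pairs.

Define the closed convex function
$$\psi(v)=\sup_{a\in\Omega_w\cup\{w\}}\Big\{f_a+\langle g_a,v-a\rangle+\frac{\|g_a\|^2}{4\varepsilon}\Big\}.$$
At $v_b=b-g_b/(2\varepsilon)$, the term indexed by $a$ equals $f_b-\|g_b\|^2/(4\varepsilon)-\Delta(a,b)$. The supremum is thus attained at $a=b$. Hence $\psi$ is proper and $g_b\in\partial\psi(v_b)$.

The Moreau envelope $f(x)=\min_v\{\psi(v)+\varepsilon\|x-v\|^2\}$ is convex and has a $2\varepsilon$-Lipschitz gradient. Because $2\varepsilon(b-v_b)=g_b$, the minimum defining $f(b)$ is attained at $v_b$. Therefore $f(b)=f_b$ and $\nabla f(b)=g_b$. The function $f+\frac\mu2\|\cdot\|^2$ has the required properties. ∎

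### A.3 Proof of the lower bound

We may assume $\Gamma(\lambda)>\eta$. Choose a prior $u$, at some width $n_1$, with $A\ge\lambda V$ and $(V+T)/S\ge\Gamma(\lambda)-\eta/2$. By (3), $V>0$. Choose $\beta\in(0,1/2)$ small enough that
$$\varepsilon^2\big(1-(1+\beta)^2\lambda_0/\lambda\big)>4\beta,\qquad \frac{1-2\beta}{1+\beta}\ge1-\frac\eta4.\tag{4}$$

**The random loss.** Let $k=\lfloor n/n_1\rfloor$. Concatenate $k$ independent copies of $u$ layer by layer and pad with zeros. This gives $U\in\Sigma$ at width $n$. Put $\bar z=\mathbb EU$ and $W=U-\bar z$. By the law of large numbers, with probability $1-o(1)$,
$$\big|\|W\|^2-kV\big|\le\beta kV,\qquad \big|\|U\|^2-kS\big|\le\beta kS.\tag{5}$$
For such $U$, let $F_U$ be the function of Lemma 1 with $w=W$, translated by $\bar z$. It is a loss with minimizer $U$. On $\bar z+\Omega_W$ it agrees with $F_0(x)=\frac12\|x-\bar z\|^2$, which does not depend on $U$.

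**One query.** The largest $km$ entries of $k$ copies of a vector are $k$ copies of its largest $m$ entries. Each layer budget at width $n$ exceeds $k$ times the budget at width $n_1$ by $O(1)$. Consequently,
$$\operatorname{dist}^2(\bar z,\mathcal Q)\ge kA-O(1),\qquad \operatorname{dist}^2(\bar z,\Sigma)\ge kT-O(1).$$
Fix $x\in\mathcal Q$ and put $a=x-\bar z$. For large $k$, we have $\|a\|^2\ge k\lambda V/(1+\beta)$.

Let $b=\max\|u-z\|$, and let $a_i$ be the part of $a$ on copy $i$. Then $\langle a,W\rangle$ is a sum of independent centered terms bounded in absolute value by $b\|a_i\|$. Hoeffding's inequality gives
$$\Pr\big(|\langle a,W\rangle|>\beta\|a\|^2\big)\le2\exp\Big(-\frac{\beta^2\|a\|^2}{2b^2}\Big)\le2\exp\Big(-\frac{\beta^2\lambda Vk}{4b^2}\Big).\tag{6}$$
Call $x$ *typical* if $|\langle a,W\rangle|\le\beta\|a\|^2$. Under (5), we have $\|W\|^2\le(1+\beta)^2\|a\|^2/\lambda$. By (4), every typical $x$ then lies in $\bar z+\Omega_W$.

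**The whole run.** Fix the random seed of the method and run it against $F_0$. If this run exceeds the query limit or gives no output in $\Sigma$, stop it and use the output $0$. List its query points, the restrictions of $\bar z$ to its query masks, and its output. These at most $2\exp(cn)+1$ points belong to $\mathcal Q$ and do not depend on $U$.

For small $c$, a union bound using (6) shows that, with probability $1-o(1)$, they are all typical and (5) holds. On this event, $F_U$ and $F_0$ have the same value and gradient at each listed point. In particular, at the restriction of $\bar z$ to a query mask, $\nabla F_U$ vanishes on that mask. This restriction is therefore also the minimizer of $F_U$ on the mask. By induction on the queries, the runs against $F_U$ and $F_0$ coincide.

With $a=\hat\Theta-\bar z$, the same event gives
$$\|\hat\Theta-U\|^2=\|a\|^2-2\langle a,W\rangle+\|W\|^2\ge(1-2\beta)\,k(T+V)-O(1)$$
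and $\|U\|^2\le(1+\beta)kS$. Averaging over the seed yields a fixed $U$ for which the event has probability $1-o(1)$. By (4), the error on $F_U$ is at least $\Gamma(\lambda)-\eta$ for large $n$. ∎

### A.4 Proof of the upper bound

Put $e=\Gamma(\lambda)+\eta/2$. If $e\ge1$, output zero. Otherwise, measure $\nabla F(0)$ and let $r=\|\nabla F(0)\|/\mu$. After replacing $F(x)$ by $F(rx)/r^2$, we may assume that $1/\rho\le\|\Theta^*\|\le1$. Define
$$\mathcal K=\operatorname{conv}\{(u,\|u\|^2):\ u\in\Sigma,\ 1/\rho\le\|u\|\le1\}.$$
This compact convex set has diameter at most $3$ and contains $\xi^*=(\Theta^*,\|\Theta^*\|^2)$. Each $\xi=(z,S)\in\mathcal K$ comes from a prior and determines its $V$, $T$ and $A$. For $a\in\mathbb R^d$, the function
$$\phi_a(\xi)=\|a\|^2-2\langle a,z\rangle+S=\|a-z\|^2+V$$
is affine in $\xi$, and $\phi_a(\xi^*)=\|a-\Theta^*\|^2$.

Start at any $\xi_1\in\mathcal K$. At step $t=1,\dots,Q$, define an affine function $h_t$ as follows.

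**Case 1: $V_t+T_t\le eS_t$.** Let $w_t\in\Sigma$ be the magnitude pruning of $z_t$. Record $w_t$ and put $h_t(\xi)=eS-\phi_{w_t}(\xi)$. Since $h_t(\xi_t)\ge0$,
$$h_t(\xi_t)-h_t(\xi^*)\ge\|w_t-\Theta^*\|^2-e\|\Theta^*\|^2 .$$

**Case 2: $V_t+T_t>eS_t$.** The definition of $\Gamma$ gives $A_t<\lambda V_t$, and (3) gives $V_t\ge\eta/(4\rho^2)$. Choose a profile attaining $A_t$. Prune $z_t$ by magnitude to one weight below that profile in each layer, and call the result $x_t$. By (3),
$$\|x_t-z_t\|^2\le A_t+1/(pn).$$
Measure $y_t=x_t-\nabla F(x_t)$ and put $h_t=\phi_{y_t}-\varepsilon^2\phi_{x_t}$. By (2), $h_t(\xi^*)\le0$. For large $n$,
$$h_t(\xi_t)\ge V_t-\varepsilon^2\Big(V_t+\lambda V_t+\frac1{pn}\Big)=\varepsilon^2\Big((\lambda_0-\lambda)V_t-\frac1{pn}\Big)\ge\gamma,$$
where $\gamma=\varepsilon^2(\lambda_0-\lambda)\eta/(8\rho^2)$.

In both cases, let $\xi_{t+1}$ be the projection of $\xi_t-\nabla h_t/(3\sqrt Q)$ onto $\mathcal K$. We have $\|w_t\|,\|x_t\|\le1$ and $\|y_t\|\le3$, so $\|\nabla h_t\|\le9$. Since projection is nonexpansive,
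$$h_t(\xi_t)-h_t(\xi^*)\le\frac{3\sqrt Q}2\big(\|\xi_t-\xi^*\|^2-\|\xi_{t+1}-\xi^*\|^2\big)+\frac{27}{2\sqrt Q}.$$
Let $J$ be the set of steps in Case 1. Summing over $t$ yields
$$\gamma(Q-|J|)+\sum_{t\in J}\big(\|w_t-\Theta^*\|^2-e\|\Theta^*\|^2\big)\le27\sqrt Q .$$
Each summand is at least $-1$, so $|J|\ge(\gamma Q-27\sqrt Q)/(1+\gamma)$.

Output a uniformly random recorded model. Its error is at most $e+27\rho^2\sqrt Q/|J|$. This is at most $\Gamma(\lambda)+\eta$ for some $Q$ independent of $n$. The method uses at most $(Q+1)d=O(n)$ queries. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2 (Retained energy).** *For any prior, $Z=\|z\|^2$ and $H=Z-T$ satisfy $H\ge Z^2/S$ and $H\ge pZ$.*

*Proof.* The quantity $H$ is the largest squared norm of $z$ on a support allowed in $\Sigma$. Thus $Z=\mathbb E\langle z,u\rangle\le\sqrt H\,\mathbb E\|u\|\le\sqrt{HS}$. In each layer, the largest fraction $p$ of the entries carries at least a fraction $p$ of the squared norm. ∎

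**Lemma 3 (Flat priors).** *Let $\theta\in[p,1)$ be rational, let $0<\zeta\le\theta$, and let $(a_l)$ be a probability vector on the layers. There is a prior with $S=1$ and $V=1-\zeta$ whose mean $z^l$ in layer $l$ satisfies*
$$\operatorname{tail}_{qn_l}(z^l)=a_l\,\zeta\,(1-\theta q/p)_+$$
*whenever $qn_l$ is an integer. In particular, $T=\zeta(1-\theta)$ and $V+T=1-\theta\zeta$.*

*Proof.* Choose a width at which all $N_l=pn_l/\theta\le n_l$ are integers. Fix $N_l$ positions in layer $l$ and select $pn_l$ of them uniformly at random. Give the selected weights magnitude $\sqrt{a_l/(pn_l)}$ and independent signs of mean $\sqrt{\zeta/\theta}$. Then $z^l$ is constant on the $N_l$ positions, vanishes elsewhere, and has squared norm $\zeta a_l$. ∎

*Proof of Theorem 2.* We show that $\Gamma(\lambda)$ equals (1) with $\omega=\lambda/\alpha$. This expression is continuous, so Theorem 1 then applies.

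**Upper bound on $\Gamma$.** Draw a profile from the distribution defining $\kappa$. Each layer is sparse with probability at most $\alpha$, so every prior has $A\le\alpha T$.

Consider a prior with $A\ge\lambda V$, scaled so that $S=1$. If $V=0$, then $V+T=0$. Otherwise $Z<1$, $V+T=1-H$, and
$$Z-H\ge\omega(1-Z).$$
Combining this with $H\ge Z^2$ gives $Z\ge\omega$. Hence $\omega<1$ and $H\ge\omega^2$. Combining it with $H\ge pZ$ gives $Z\ge\omega/(1-p+\omega)$, and hence $H\ge p\omega/(1-p+\omega)$. The first bound on $H$ is at least the second exactly when $\omega\ge p$.

**Lower bound on $\Gamma$.** By the minimax theorem for matrix games, some probability vector $(a_l)$ gives every dense set mass at most $1/\kappa$. With these weights, the priors of Lemma 3 have $A\ge\alpha T$. It thus suffices to arrange $T\ge\omega V$.

For $p\le\omega<1$, take $\zeta=\theta$ and let $\theta$ decrease to $\omega$ through rationals. For $\omega<p$, take $\theta=p$ and $\zeta=\omega/(1-p+\omega)\le p$. In both cases $T\ge\omega V$, and $1-\theta\zeta$ tends to or equals (1).

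Finally, solving $\lambda_0=\alpha$ for $\rho$ gives $\rho_\kappa$. ∎

## Appendix C. Proof of Theorem 3

The following inequality controls all budgets of a layer at once.

**Lemma 4 (Variance of a sparse vector).** *Let $u$ be a finitely supported random vector with at most $s$ nonzero entries. Order the coordinates so that its mean satisfies $|z_1|\ge|z_2|\ge\cdots$. Then*
$$\mathbb E\|u-z\|^2\ge\frac1s\sum_{j>s}(2j-1-s)z_j^2 .$$

*Proof.* Put $z'_j=\min(|z_j|,|z_s|)$ and $u'_j=(z'_j/z_j)u_j$, with $0/0=0$. Then $u'$ is $s$-sparse and has mean $z'$. Its variance is at most that of $u$, because each multiplier has magnitude at most $1$. Moreover,
$$s\,\mathbb E\|u'\|^2\ge\mathbb E\|u'\|_1^2\ge\|z'\|_1^2\ge\sum_j(2j-1)(z'_j)^2,$$
where the last step uses that $z'$ is nonnegative and nonincreasing. Subtract $s\|z'\|^2$. The terms with $j\le s$ cancel, since $z'$ is constant there and $\sum_{j\le s}(2j-1-s)=0$. ∎

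*Proof of Theorem 3.* **(a)** Write $R=R(q)$. The condition $\rho<\rho(q)$ is equivalent to $\lambda_0>R$.

Fix a prior and a layer $l$, with variance $V_l$. Put $s=pn_l$ and $m_i=q_in_l$. Sort the entries of $z^l$ as in Lemma 4 and set $z_{n_l+1}=0$. For $s<N\le n_l$, the definition of $R$ at $\theta=s/N$ gives
$$\frac1\kappa\sum_i(N-m_i)_+\le\frac{RN(N-s)}s=\frac Rs\sum_{j=s+1}^N(2j-1-s).$$
Multiply by $z_N^2-z_{N+1}^2\ge0$ and sum over $N$. By Lemma 4,
$$\frac1\kappa\sum_i\operatorname{tail}_{m_i}(z^l)\le\frac Rs\sum_{j>s}(2j-1-s)z_j^2\le RV_l.\tag{7}$$
Averaging over the permutations of $q$ now gives $A\le RV$. Hence $\Gamma(\lambda)=0$ for $\lambda>R$, and the floor is zero when $\lambda_0>R$.

If $\lambda_0<R$, choose a rational $\theta$ at which the expression defining $R$ takes a value $\lambda>\lambda_0$. Apply Lemma 3 with $\zeta=\theta$ and mass $1/\kappa$ on each partition. This prior has $A=\lambda V$, so $\Gamma(\lambda)\ge1-\theta^2>0$. Theorem 1(a) gives the claim.

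**(b)** The function $R$ is symmetric, and it is convex as a supremum of convex functions. The profiles with the given mean form a simplex whose vertices are the permutations of $(1,p,\dots,p)$. Thus $R$ is largest at the vertices and smallest at the center. The first claim follows because $\rho(q)$ decreases in $R$.

Next, $\operatorname{tail}_m(z^l)$ is convex in $m$ and vanishes at $m=n_l$. Therefore
$$\operatorname{tail}_{q_in_l}(z^l)\le\frac{1-q_i}{1-p}\operatorname{tail}_{pn_l}(z^l).$$
Averaging gives $A\le\alpha T$. The upper bound on $\Gamma$ in Appendix B used no other property of the budget family. Theorem 1(b) and the continuity of (1) give the second claim.

**(c)** With $v=1-\theta$, the expression defining $R$ is the positive part of
$$\frac{1+\sigma^2-v-\sigma^2/v}{1-\sigma^2}.$$
Its maximum is $(1-\sigma)/(1+\sigma)$, attained at $v=\sigma$. This point satisfies $v\le1-p$ exactly when $\bar q\le1/(2-p)$. ∎

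## Appendix D. Proof of Theorem 4

We first turn an inequality about priors into a pruning rule. The rule solves a convex problem in one layer and then prunes by magnitude, breaking ties at random.

**Lemma 5 (Pruning rules).** *Fix budgets $m_1,\dots,m_k$ for one layer, and constants $C>0$ and $D\ge0$ with $C+D>1$. Suppose that every prior on the $s$-sparse vectors of this layer satisfies*
$$V+\frac1k\sum_i\operatorname{tail}_{m_i}(z)\le CV+DS.$$
*Then for every $y$ there are random $m_i$-sparse vectors $x^{(i)}$ such that, for all $s$-sparse $u$,*
$$\frac1k\sum_i\mathbb E\|x^{(i)}-u\|^2\le C\|y-u\|^2+D\|u\|^2.\tag{8}$$

*Proof.* Let $\bar H(z)=\frac1k\sum_i\max_{|M|=m_i}\|z_M\|^2$, where $z_M$ is the restriction of $z$ to $M$. On the closed convex hull of $\{(u,\|u\|^2):u\text{ is }s\text{-sparse}\}$, minimize the convex function
$$\Psi(z,S)=(C+D-1)S+\bar H(z)-2C\langle y,z\rangle+C\|y\|^2 .$$
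The hypothesis says that $\Psi\ge C\|y-z\|^2\ge0$ on this set. Since $S\ge\|z\|^2$ and $C+D>1$, the minimum is attained at some $(z,S)$.

By optimality, some subgradient $2\bar x$ of $\bar H$ at $z$ satisfies
$$(C+D-1)(\|u\|^2-S)+2\langle\bar x-Cy,u-z\rangle\ge0$$
for every $s$-sparse $u$. By the subdifferential formula for a finite maximum, $\bar x=\frac1k\sum_i\mathbb Ex^{(i)}$, where $x^{(i)}=z_M$ for a random maximizing set $M$ of size $m_i$. Hence
$$\langle\bar x,z\rangle=\frac1k\sum_i\mathbb E\|x^{(i)}\|^2=\bar H(z).$$
The right side of (8) minus its left side is therefore
$$(C+D-1)\|u\|^2+2\langle\bar x-Cy,u\rangle+C\|y\|^2-\bar H(z)\ \ge\ \Psi(z,S)\ \ge\ 0 .\qquad∎$$

*Proof of Theorem 4.* Let $r_t=\mathbb E\|y_t-\Theta^*\|^2/\|\Theta^*\|^2$, so that $r_0=1$.

**The setting of Theorem 2.** Choose
$$(C,D)=\begin{cases}(2,\,0),&\omega>1,\\ (2\omega,\,(1-\omega)^2),&p<\omega<1,\\ (p,\,1-p),&\omega\le p,\end{cases}\qquad D'=D+\frac1{pn}.$$
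In each case $C<1+\omega$. Every layer has a rule with the single budget $pn_l-1$ that satisfies (8) with constants $(C,D')$:

- In the first case, $T\le V$ gives $V+T\le CV+DS$. Apply (3) and Lemma 5.
- In the second case, the same inequality follows from $H\ge Z^2/S\ge2\omega Z-\omega^2S$. Again apply (3) and Lemma 5.
- In the third case, keep $pn_l-1$ uniformly random entries of $y$. With $p'=p-1/n_l$, this gives $\mathbb E\|x-u\|^2=p'\|y-u\|^2+(1-p')\|u\|^2$.

Draw profiles from the distribution defining $\kappa$. Decline at random to grow some of the dense layers, so that each layer is left unpruned with probability exactly $1/\kappa$. Apply the rule to all other layers. By (2) and $\varepsilon^{-2}=1+\alpha\omega$,
$$r_{t+1}\le\frac{(1-\alpha+\alpha C)\,r_t+\alpha D'}{1+\alpha\omega}.$$
Thus $r_Q\le\tau^Q+D'/(1+\omega-C)$, where $\tau=(1-\alpha+\alpha C)/(1+\alpha\omega)<1$. Applying the rule to every layer of $y_Q$ gives error at most
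$$Cr_Q+D'\le\frac{(1+\omega)D}{1+\omega-C}+O(\tau^Q+1/n).$$
In each of the three cases, the first term equals (1).

**The setting of Theorem 3.** By (7) and (3), Lemma 5 applies to the budgets $q_in_l-1$ with $C=1+R(q)$ and $D=1/(pn)$. Draw a uniformly random permutation, and use $x^{(i)}$ in the layers that receive $q_i$. By (2),
$$r_{t+1}\le\tau r_t+\frac1{pn},\qquad \tau=\frac{1+R(q)}{1+\lambda_0}<1 .$$
Finally, prune $y_Q$ by magnitude. This is a nearest-point projection onto $\Sigma$, which contains $\Theta^*$, so it at most doubles the distance to $\Theta^*$. The error is at most $4r_Q=O(\tau^Q+1/n)$. ∎
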